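# Transnormal discriminant analysis with strongly correlated features: what replaces the Mahalanobis distance?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two transnormal classes with autoregressive correlation, such that no pair of features separates them on its own. We give a necessary and sufficient condition for classification with vanishing error when the marginal transformations are unknown. The sample size may be bounded and the correlation arbitrarily strong. The role of the Mahalanobis distance passes to a saturated version of its analogue for the expected, unadjusted Spearman matrix. For finely discretized curves, the critical smoothness of the mean difference drops from $1$ to $3/4$.

*Keywords:* Bayes risk, Cameron–Martin theorem, Effective conductance, Monotone transformation, Spearman correlation.

## 1. Introduction

Strong correlation can make classification easy. Two equally likely classes $N(0,\Gamma)$ and $N(\mu,\Gamma)$ in $\mathbb R^p$ have Bayes risk
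$$R=\Phi(-\Delta_p/2),\qquad \Delta_p^2=\mu^\top\Gamma^{-1}\mu, \tag{1}$$
and $\Delta_p$ can be large although every $\mu_i$ is tiny. For curves recorded on finer and finer grids, $R\to0$ exactly when the mean difference lies outside the Cameron–Martin space of the noise (Delaigle & Hall, 2012; Berrendero et al., 2018).

Jiang & Leng (2016) study classes that become Gaussian after unknown monotone transformations $h$. They point out that (1) is free of $h$, and that their semiparametric linear programming discriminant (SLPD) rule is invariant to $h$. They prove that its risk approaches $R$ under a sparsity condition when the eigenvalues of $\Gamma$ are bounded away from $0$ and $\infty$. Four of their six simulation models have correlation $\rho^{|i-j|}$, and they end by suggesting discretized curves as a further topic.

Refining the grid sends $\rho$ to $1$, and the eigenvalue condition fails. We therefore ask a question that comes before estimation: how much of $\Delta_p$ can be used by a rule that does not know $h$?

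### 1.1. The transnormal model

Let $h=(h_1,\ldots,h_p)$ consist of increasing differentiable bijections of $\mathbb R$, applied coordinatewise. As in Lin & Jeon (2003), we assume $h(X)\sim N(0,\Gamma)$ in class X and $h(Y)\sim N(\mu,\Gamma)$ in class Y, where $\Gamma$ is a positive definite correlation matrix. We observe independent training samples of sizes $n_1$ and $n_2$, with $n=n_1+n_2$. A new observation $Z$ comes from either class with probability $1/2$.

### 1.2. A benchmark for unknown transformations

Define
$$R_n^*=\inf_{\text{rules}}\ \sup_h\ P(Z\text{ is misclassified}), \tag{2}$$
where the probability includes the training data. The rules may depend on $\mu$ and $\Gamma$, as the Bayes rule does. Any gap between $R_n^*$ and $R$ is thus due to $h$ alone.

By Moran (1948), the expected Spearman matrix of $n+1$ observations from one class is
$$S_n=\frac{6}{\pi(n+2)}\Big\{\arcsin\Gamma+(n-1)\arcsin\frac\Gamma2\Big\}, \tag{3}$$
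with the arcsine taken entrywise. We call $\Lambda_n=(\mu^\top S_n^{-1}\mu)^{1/2}$ the *Spearman distance*. The adjustment $2\sin(\pi r/6)$ in the SLPD rule inverts the second term of (3), while the first term contributes only $O(1/n)$ to each entry. That small term turns out to decide what can be classified.

For autoregressive $\Gamma$, Theorem 1 shows that no rule beats random guessing asymptotically if $\Lambda_n\to0$, however large $\Delta_p$ is. Theorem 2 gives an explicit number $\Theta_n\lesssim\Lambda_n$ such that
$$R_n^*\to0\iff\Theta_n\to\infty,\qquad R_n^*\to1/2\iff\Theta_n\to0 .$$

Earlier work on copula classification gives sufficient conditions, with $n\to\infty$, for approaching the Bayes risk (Han et al., 2013; Zhao & Wegkamp, 2014; Mai & Zou, 2015; Cai & Zhang, 2021). Recent results on normal scores likewise identify regimes in which estimating $h$ is harmless (Mai et al., 2023; Zhao, 2026). Hoff et al. (2014) compute the information in ranks for fixed $p$. Singh & Póczos (2017) show that rank estimators of mutual information break down as a correlation tends to one. Our criterion is two-sided, applies to each individual $\mu$, and covers cases where $R\to0$ but $R_n^*\to1/2$. We know of no earlier result of this kind.

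Two other lines of work are close. Quadratic forms like $\Lambda_n^2$ are used as lower bounds on the Fisher information of one-bit measurements (Stein, 2015), whereas our main task is an upper bound on information. Antunović et al. (2011) show that a $1/2$-Hölder drift preserves the dimension of the Brownian zero set and creates no isolated zeros. Section 4 finds a statistical threshold inside that class of drifts.

## 2. Rank rules and the Spearman distance

We index the features by a grid. All of $n,T,J$ and $\mu$ below may vary.

**Assumption 1.** For integers $T\ge1$ and $J\ge0$, let $\delta=2^{-J}$. The features are indexed by $t=0,\delta,2\delta,\ldots,T$, and $\Gamma=(e^{-|s-t|})$. Thus $p=T2^J+1$ and $\rho=e^{-\delta}$.

**Assumption 2.** For a constant $U$, we have $n\le U\min(n_1,n_2)$, $|\mu_t|\le U$ and $|\mu_s-\mu_t|\le U|s-t|^{1/2}$.

Jiang & Leng (2016) also assume $|\mu_t|\le U$, which bounds the Mahalanobis distance of each single feature. Our condition on $\mu$ amounts to the same bound for each pair of features. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $U$. Proofs are in the Appendix.

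Rank the $n+1$ observations within each feature. Let $P_0$ and $P_1$ be the laws of this rank array when $Z$ is from class X and class Y respectively. They do not depend on $h$.

**Proposition 1.** *For any $\mu$ and $\Gamma$, $R_n^*=\{1-\mathrm{TV}(P_0,P_1)\}/2$, where $\mathrm{TV}$ is the total variation distance.*

Let $\mathcal D_j$ be the set of closed dyadic intervals of length $2^{-j}$ in $[0,T]$, and let $\mathcal D=\bigcup_{j=0}^J\mathcal D_j$. The halves of $I$ are $I'$ and $I''$. For $I=[s,t]$ and a vector $v$, write $v(I)=v_t-v_s$. Set
$$j_0=\min\{J,\lfloor2\log_2n\rfloor\},\qquad \mathcal F=\bigcup_{j=j_0}^J\mathcal D_j ,$$
and call the members of $\mathcal D_{j_0}$ *windows*. For $I\in\mathcal D_j$ define
$$x_I=\mu(I)^2/|I|\le U^2,\qquad q_I=2^{(j_0-j)/2},\qquad e_I=q_Ix_I .$$
Then
$$q_I\le n|I|^{1/2},\quad\text{and}\quad q_I\asymp n|I|^{1/2}\ \text{ if } j_0<J. \tag{4}$$
Informally, for $I$ shorter than a window, $q_I$ is the order of the chance that $Z$ crosses a training curve inside $I$. Finally put
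$$L=\sum_{k=0}^T\mu_k^2,\qquad \mathcal E=\sum_{I\in\mathcal F}e_I .$$

Our rules are linear in $r_t=\hat F_t(Z_t)+\hat G_t(Z_t)-1$, where $\hat F_t$ and $\hat G_t$ are the empirical distribution functions of feature $t$ in the two classes. For a probability vector $\pi$ on $\{I\in\mathcal F:e_I>0\}$, let
$$A_\pi(v)=\sum_I\pi_I\frac{v(I)}{\mu(I)},\qquad \pi[K]=\sum_{I\subseteq K}\pi_I . \tag{5}$$
We use the convention $0/0=0$ and write $\phi=\Phi'$.

**Lemma 1.** *Let $W,W_1,\ldots,W_m$ be independent $N(0,\Gamma)$ vectors with $m\ge n/U$. For $\sigma\in\{-1,0,1\}$, let $H_t=m^{-1}\sum_l1\{W_{l,t}\le W_t+\sigma\mu_t\}$. Then $A_\pi(H)=\sigma M+N$, where $EN=0$,*
$$\sum_I\pi_I\,\phi(|W_{\max I}|+U)\le M\le1,\qquad EN^2\lesssim\sum_{I\in\mathcal F}\frac{\pi_I^2}{e_I}+\sigma^2\sum_{K\in\mathcal D}\frac{\pi[K]^2}{q_K}.$$

**Proposition 2.** *We have $\Lambda_n^2\asymp L+\mathcal E$ and $\Delta_p^2\asymp L+\sum_{I\in\mathcal D_J}x_I$.*

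Let $\mu^{(j)}$ be the linear interpolant of $\mu$ at the multiples of $2^{-j}$. Let $\psi_I$ be the symmetric tent function on $I$ with height $|I|^{1/2}$. The Schauder expansion of $\mu$ is
$$\mu=\mu^{(0)}+\sum_{I\in\mathcal D\setminus\mathcal D_J}a_I\psi_I,\qquad 4a_I^2=x_{I'}+x_{I''}-x_I, \tag{6}$$
so $|a_I|\le U$. Let $P_\nu$ be the law of the rank array when $h(Z)\sim N(\nu,\Gamma)$ and the training data are unchanged. We write $\mathrm{KL}$ for Kullback–Leibler divergence.

**Lemma 2.** *Let $\mathcal G\subseteq\mathcal D\setminus\mathcal D_J$ and $\nu=\mu^{(0)}+\sum_{I\in\mathcal G}a_I\psi_I$. Then*
$$\mathrm{KL}(P_\nu\|P_0)\lesssim L+Q(\mathcal G),\qquad Q(\mathcal G)=\sum_{I\in\mathcal G}a_I^2\min(1,q_I).$$

The proof removes each tent from the new curve unless a training curve is nearby, which changes no rank. Shifts that slow down near constraints and have triangular Jacobians were used in statistical mechanics by Richthammer (2007) and Miłoś & Peled (2015). Ours is a multiscale version of that device.

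**Theorem 1.** *Under Assumptions 1 and 2, $\mathrm{KL}(P_1\|P_0)\lesssim\Lambda_n^2$ and*
$$R_n^*\ge\max\Big\{\frac12-C\Lambda_n,\ \frac14e^{-C\Lambda_n^2}\Big\}.$$

The risk of a rank-based rule is free of $h$. Hence the SLPD rule and its two-stage version obey this bound even when the data are exactly Gaussian.

## 3. A necessary and sufficient condition

A large $\Lambda_n$ is not quite sufficient, because the signal may lie on a small set where $Z$ is unlikely to cross any training curve. We correct for this by letting each contribution saturate. With $f(x)=x/(1+x)$, compute from the finest level upwards
$$\kappa_I=f\Big(x_I+\frac{\kappa_{I'}+\kappa_{I''}}{\sqrt2}\Big),\qquad I\in\mathcal F, \tag{7}$$
starting from $\kappa_I=f(x_I)$ on $\mathcal D_J$. Define
$$\mathcal C=\sum_{I\in\mathcal D_{j_0}}\kappa_I,\qquad\Theta_n^2=L+\mathcal C .$$
This takes $O(p)$ operations. Replacing $f$ by the identity gives $L+\mathcal E$, so $\Theta_n\lesssim\Lambda_n$.

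The recursion describes an electrical network. Join each $I\in\mathcal F$ to its parent $I^-$ with conductance $q_I$, where the parent of every window is a common source. Join $I$ also to a common sink with conductance $e_I$. By the series and parallel laws, the branch starting with the edge above $I$ has conductance $q_I\kappa_I$, and the whole network has conductance $\mathcal C$. The Thomson and Dirichlet principles (Lyons & Peres, 2016, Chapter 2) then read
$$\frac1{\mathcal C}=\min_\pi\sum_{I\in\mathcal F}\Big\{\frac{\pi_I^2}{e_I}+\frac{\pi[I]^2}{q_I}\Big\}, \tag{8}$$
$$\mathcal C=\min_v\sum_{I\in\mathcal F}\big\{e_I(1-v_I)^2+q_I(v_I-v_{I^-})^2\big\},\qquad v_{\rm source}=0. \tag{9}$$
When $\mathcal C>0$, the minimizer $\pi^*$ of (8) is the unit current, so $\pi^*[I]=\kappa_I/\mathcal C\le1/\mathcal C$ for every window $I$. We use the following rule.

(i) If $\mathcal C>L$, assign $Z$ to class Y exactly when $A_{\pi^*}(r)>0$.

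(ii) Otherwise, assign $Z$ to class Y exactly when $\sum_{k=0}^T\mu_kr_k>0$.

The next lemma handles the part of the signal that saturation discards. The link between hitting probabilities and conductance is due to Lyons (1992), and our proof uses the first-hit argument of Benjamini et al. (1995).

**Lemma 3.** *There is a family $\mathcal G$ for which the vector $\nu$ of Lemma 2 satisfies $\mathrm{TV}(P_1,P_\nu)\le1-e^{-C\mathcal C}$, while $Q(\mathcal G)\lesssim\mathcal C$.*

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\exp\big(-Ce^{C\Theta_n^2}\big)\le R_n^*\le C\Theta_n^{-1/4},\qquad c\min(1,\Theta_n^2)\le\frac12-R_n^*\le C\Theta_n .$$
*The rule (i)–(ii) has risk at most $C\Theta_n^{-1/4}$ for every $h$. In particular, along any sequence of models, $R_n^*\to0$ if and only if $\Theta_n\to\infty$, and $R_n^*\to1/2$ if and only if $\Theta_n\to0$.*

For an evenly spread signal, the criterion is expressed directly by the Spearman distance.

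**Corollary 1.** *If in addition $\sum_{I\subseteq K}e_I\le U\mathcal E|K|/T$ for all $K\in\mathcal F$, then $\Theta_n^2\asymp\min(\Lambda_n^2,n^2T)$. Hence $R_n^*\to0$ if and only if $\Lambda_n\to\infty$ and $nT\to\infty$.*

## 4. Examples

MODEL 1. Let $J\ge1$ and $0<\theta\le1$. Set $\mu_t=\theta\delta^{1/2}$ at odd multiples of $\delta$ and $\mu_t=0$ at even multiples. Then $L=0$, $x_I=\theta^2$ on $\mathcal D_J$, and $x_I=0$ elsewhere. Proposition 2 gives
$$\Delta_p^2\asymp\theta^2p,\qquad \Lambda_n^2\asymp\Delta_p^2\min(1,n\delta^{1/2}).$$
If $n^2\delta\to0$, the choice $\theta^2p=(n^2\delta)^{-1/4}$ yields $R\to0$ and $R_n^*\to1/2$.

If instead $n^2\delta\ge1$, then $j_0=J$, and $\Theta_n\asymp\Delta_p$ for every $\mu$ satisfying Assumption 2. So the Mahalanobis distance stops being a reliable guide at $1-\rho\asymp n^{-2}$.

MODEL 2. Let $T=1$, $p\ge n^3$ and $\mu_t=\theta m(t)$ with $0<\theta\le1$. Here $m$ is a fixed $\alpha$-Hölder function, $1/2\le\alpha<1$, such that $\sum_{I\in\mathcal D_j}m(I)^2\gtrsim2^{j(1-2\alpha)}$ for all $j\ge1$. One example is $m=\sum_I|I|^{\alpha-1/2}\psi_I$, summed over all dyadic intervals in $[0,1]$. Constants may now depend on $m$.

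We have
$$\mathcal E\asymp\theta^2n\sum_{j=j_0}^J2^{j(3/2-2\alpha)}$$
and $L\lesssim\mathcal E$. The Hölder bound gives $\sum_{I\subseteq K}e_I\lesssim|K|\mathcal E$, so Corollary 1 applies. Table 1 shows the consequences.

Table 1: Model 2. In every row $\Delta_p^2\asymp\theta^2p^{2-2\alpha}$, so $R\to0$ as $p\to\infty$.

| Smoothness | Order of $\Lambda_n^2$ | $n,\theta$ fixed and $p\to\infty$ |
|---|---|---|
| $\alpha>3/4$ | $\theta^2n^{4(1-\alpha)}$ | $R_n^*\ge\frac12-C\theta n^{2(1-\alpha)}$ |
| $\alpha=3/4$ | $\theta^2n\log p$ | $\limsup R_n^*\le\min(\frac12-c,\,Cn^{-1/4})$ |
| $\alpha<3/4$ | $\theta^2np^{3/2-2\alpha}$ | $\limsup R_n^*\le\min(\frac12-c,\,Cn^{-1/4})$ |

For $\alpha\le3/4$, a finer grid compensates for any amplitude $\theta$, however small. For $\alpha>3/4$ it does not, and vanishing error requires $n\gg\theta^{-1/(2-2\alpha)}$ training curves.

More generally, let $m$ be any $1/2$-Hölder function and fix $n$. Then $\Lambda_n$ stays bounded as $p\to\infty$ exactly when $\sum_j2^{j/2}\sum_{I\in\mathcal D_j}m(I)^2<\infty$. This is the dyadic description of the Sobolev space $H^{3/4}$ (Rosenbaum, 2009). In that case, letting $J\to\infty$ in Theorem 1 shows that the law of the ranks at all dyadic times under class Y is absolutely continuous with respect to their law under class X. The latent Gaussian laws are mutually singular unless $m\in H^1$.

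MODEL 3. Fix $n$, take $J=4i$ and $\theta=1$, and restrict the signal of Model 1 to a single interval $K\in\mathcal D_i$. As $i\to\infty$, we have $\Lambda_n^2\asymp2^i\to\infty$. All current passes through the edge above $K$, so $\Theta_n^2\le q_K\to0$ and $R_n^*\to1/2$. The saturation in (7) therefore cannot be omitted.

## 5. Discussion

We have determined when transnormal classes with autoregressive correlation can be separated without knowledge of the margins. Like the Bayes risk, $R_n^*$ treats $\mu$ and $\Gamma$ as given. Our lower bounds apply also to rules that estimate them, but our upper bounds do not include that cost. We do not claim that the rates in Theorem 2 are sharp as functions of $\Theta_n$.

Two extensions remain open. For correlations $\exp(-|s-t|^{2H})$ with $0<H<1$, we conjecture that the critical smoothness is $(1+H)/2$. Mean differences with jumps violate Assumption 2 and would need a different analysis.

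## Appendix. Proofs

Except in Proposition 1, only ranks are involved, so we take $h$ to be the identity.

### A.1. Preliminaries

Let $O^k$ be the stationary Ornstein–Uhlenbeck process $dO^k=-kO^kdt+\sqrt{2k}\,dB$. Its covariance matrix on the grid is $\Gamma_k=(e^{-k|s-t|})$.

For a piecewise linear $v$ on $[0,T]$, we have $v_t=\mathrm{cov}(O_t^k,\eta)$, where $\eta=v_0O_0^k+(2k)^{-1/2}\int(v'+kv)\,dB$. The Cauchy–Schwarz inequality gives
$$v^\top\Gamma_k^{-1}v\le v_0^2+k^{-1}\int v'^2+k\int v^2. \tag{A.1}$$
If $v$ agrees with $\mu$ at the integers, then $\int v^2\lesssim L+\int v'^2$, so
$$v^\top\Gamma^{-1}v\lesssim L+\int v'^2. \tag{A.2}$$

The increments of a unit-variance autoregression with coefficient $z\in(0,1)$ have spectral symbol $(1-z^2)|1-e^{i\omega}|^2/|1-ze^{i\omega}|^2\le4(1-z)$. Hence
$$\mathrm{var}\sum_{I\in\mathcal D_j}b_IO^k(I)\le4\min(1,k2^{-j})\sum_{I\in\mathcal D_j} b_I^2. \tag{A.3}$$

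Let $W\sim N(0,\Gamma)$, and let $f_{t,k}$ be the normalized Hermite coefficients of functions $f_t$. Mehler's formula gives
$$\mathrm{var}\sum_tf_t(W_t)=\sum_{k\ge1}\mathrm{var}\sum_tf_{t,k}O_t^k. \tag{A.4}$$

We now apply the identity in (6). Telescoping it over the levels $j<j_0$, and using $4a_I^2\le x_{I'}+x_{I''}$ at the other levels, gives
$$Q(\mathcal G)\le\sum_{I\in\mathcal D_{j_0}}e_I+\sum_{I\in\mathcal G\cap\mathcal F}(e_{I'}+e_{I''})\le\mathcal E. \tag{A.5}$$

Finally, the level $j$ part of $\sum_{\mathcal G}a_I\psi_I$ is bounded by $U2^{-j/2}$ and has Lipschitz constant at most $2U2^{j/2}$. Summing over $j$, every $\nu$ in Lemma 2 satisfies
$$|\nu_t|\lesssim1,\qquad|\nu_s-\nu_t|\lesssim|s-t|^{1/2}. \tag{A.6}$$

### A.2. Proof of Proposition 1

The best rank-based rule has risk $\{1-\mathrm{TV}(P_0,P_1)\}/2$ for every $h$. For the converse we use a Ramsey reduction to order-invariant procedures, an idea found in Moran et al. (1985).

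The product Ramsey theorem (Graham et al., 1990, Section 5.1) says the following. Colour the $p$-tuples of $(n+1)$-subsets of an infinite set with finitely many colours. For each $M$ there are $M$-subsets $B_1,\ldots,B_p$ such that all tuples whose $i$th member is contained in $B_i$, for every $i$, have the same colour.

Let $\chi:\mathbb R^{(n+1)\times p}\to[0,1]$ be a rule. Put $\bar\chi(m)=E\chi(m+\varepsilon)$, where $\varepsilon$ has independent $N(0,1)$ entries. Take the ground set $\{M,2M,\ldots\}$. A tuple of subsets and a rank array together determine an array $m$. Colour each tuple by the list of values $\lfloor M\bar\chi(m)\rfloor$ over all rank arrays. We obtain sets $B_i$ and a rank-based rule $\chi_M$ such that
$$|\bar\chi(m)-\chi_M(\mathrm{rank}\,m)|\le1/M$$
whenever each column $i$ of $m$ has distinct entries in $B_i$.

Choose $F_i(x)=M^{-1}\sum_{b\in B_i}\Phi(x-b)$ and $h_i=\Phi^{-1}\circ F_i$. Let $m$ now have independent entries, uniform on $B_i$ in column $i$. Then $V=F(m+\varepsilon)$ is uniform on the unit cube. For $k=0,1$, let $c_k$ be the density of the entrywise image under $\Phi$ of the latent Gaussian array under hypothesis $k$. It does not depend on $M$, and the mean of $\chi$ under that hypothesis is $E\{\chi(m+\varepsilon)c_k(V)\}$.

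Let $M\to\infty$. Since $F_i'\lesssim1/M$, we have $V-F(m)\to0$ in probability. Therefore $E|c_k(V)-E\{c_k(V)\mid m\}|\to0$. This is immediate for a continuous function on the closed cube, and follows for $c_k$ by $L^1$ approximation. Also, with probability tending to one, $m$ has no ties within columns and has the same ranks as $V$. As $c_k(V)$ has a fixed integrable law,
$$E\{\chi(m+\varepsilon)c_k(V)\}=E\{\bar\chi(m)c_k(V)\}+o(1)=\int\chi_M\,dP_k+o(1).$$
So the supremum over $h$ of the risk of $\chi$ is at least the best rank-based risk. ∎

### A.3. Proof of Lemma 1

Write $I=[s,t]$ and $u_I=\pi_I/\mu(I)$. Put $\mathcal R=\sum\pi_I^2/e_I=\sum u_I^2|I|/q_I$. Decompose $A_\pi(H)=\sigma M+N_1+N_2$, where
$$\sigma M=\sum_Iu_I\{\Phi(W_t+\sigma\mu_t)-\Phi(W_t+\sigma\mu_s)\},$$
$$N_1=\sum_Iu_I\{\Phi(W_t+\sigma\mu_s)-\Phi(W_s+\sigma\mu_s)\},$$
$$N_2=A_\pi(H)-E\{A_\pi(H)\mid W\}.$$
The mean value theorem gives the bounds on $M$; for $\sigma=0$ take $M=1$. Both $N_1$ and $N_2$ have mean zero.

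The $k$th Hermite coefficient of $w\mapsto1\{w+a\ge0\}$ is $g_k(a)=\phi^{(k-1)}(a)/\sqrt{k!}$. That of $w\mapsto\Phi(w+a)$ is $2^{-k/2}g_k(a/\sqrt2)$. Fourier inversion gives $|\phi^{(k)}|\le\int|x|^ke^{-x^2/2}dx$, so by Stirling's formula
$$|g_k|\lesssim k^{-3/4},\qquad|g_k'|\lesssim k^{-1/4}.$$

By (A.4), (A.3) and the triangle inequality over levels,
$$EN_1^2\lesssim\sum_kk2^{-k}\Big\{\sum_{j\ge j_0}\Big(\sum_{I\in\mathcal D_j}u_I^2|I|\Big)^{1/2}\Big\}^2\lesssim\mathcal R .$$
The last step is Cauchy–Schwarz with the summable weights $2^{(j_0-j)/2}$.

Next, $EN_2^2\le m^{-1}\mathrm{var}\,A_\pi(\zeta)$, where $\zeta_t=1\{W_t-W_{1,t}+\sigma\mu_t\ge0\}$. Applying (A.4) to $(W-W_1)/\sqrt2$ gives
$$\mathrm{var}\,A_\pi(\zeta)=\sum_k\mathrm{var}\sum_Iu_I(\beta_t^kO_t^k-\beta_s^kO_s^k),\qquad\beta_t^k=g_k(\sigma\mu_t/\sqrt2).$$
Fix $k$. If $k|I|\le1$, split the summand into a main part $u_I\beta_s^kO^k(I)$ and a remainder $u_I(\beta_t^k-\beta_s^k)O_t^k$. If $k|I|>1$, regard the whole summand as its main part.

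*Main parts.* Put $z_j=k2^{-j}$. The sum of the main parts at level $j$ has variance at most $Ck^{-3/2}\min(1,z_j)\sum_{\mathcal D_j}u_I^2$. For $z_j\le1$ this is (A.3). For $z_j>1$ it holds because $\Gamma_k$, restricted to the multiples of $2^{-j}$, has bounded row sums. Combine the levels by Cauchy–Schwarz with weights $\min(z_j^{1/4},z_j^{-1/4})$, whose sum is bounded. The total contribution is at most a constant times
$$\sum_Iu_I^2\sum_kk^{-3/2}\min\{(k|I|)^{3/4},(k|I|)^{1/4}\}\lesssim\sum_Iu_I^2|I|^{1/2}\le n\mathcal R,$$
where we used (4).

*Remainders.* There are none if $k>2^J$. Otherwise choose $j$ with $2^{j-1}<k\le2^j$, and group the remainders by the interval $K\in\mathcal D_j$ containing $I$. Their coefficients are at most $C|\sigma|k^{-1/4}\pi_I$ in absolute value, and the matrix $(e^{-k\,\mathrm{dist}(K_1,K_2)})$ on $\mathcal D_j$ has bounded row sums. Their sum thus has variance at most $C\sigma^2k^{-1/2}\sum_{K\in\mathcal D_j}\pi[K]^2$. Summing over $k$ gives at most
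$$C\sigma^2\sum_{K\in\mathcal D}\pi[K]^2|K|^{-1/2}\le Cn\sigma^2\sum_{K\in\mathcal D}\pi[K]^2/q_K .$$
Dividing both contributions by $m\ge n/U$ completes the proof. ∎

### A.4. Proof of Proposition 2

The arcsine series gives $S_n=\sum_{k\text{ odd}}s_k\Gamma_k$, with $\sum s_k=1$, $s_1\gtrsim1$ and $s_k\gtrsim k^{-3/2}/n$. We use the formula $\Lambda_n^2=\sup_b(b^\top\mu)^2/b^\top S_nb$ and its analogue for $\Delta_p^2$.

*Lower bounds.* Take $b=\mu$ at the integers and $b=0$ elsewhere. The entries of $S_n$ and $\Gamma$ lie in $[0,e^{-|s-t|}]$, so $\Lambda_n^2\gtrsim L$ and $\Delta_p^2\gtrsim L$.

Next take $b^\top v=A_\pi(v)$ with $\pi_I=e_I/\mathcal E$, so that $b^\top\mu=1$. For $m=n$ and $\sigma=0$, the bivariate normal orthant formula shows that $H$ has covariance matrix $(n+2)S_n/(12n)$. Lemma 1 gives $b^\top S_nb\lesssim1/\mathcal E$, whence $\Lambda_n^2\gtrsim\mathcal E$. Taking $b^\top v=\sum_{\mathcal D_J}\mu(I)v(I)$ and using (A.3) gives $\Delta_p^2\gtrsim\sum_{\mathcal D_J}x_I$.

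*Upper bounds.* For $\Delta_p^2$, apply (A.2) to $\mu^{(J)}$. For $\Lambda_n^2$, write $\mu=\mu^{(j_0)}+\sum_{j_0\le j<J}w_j$ with $w_j=\sum_{\mathcal D_j}a_I\psi_I$. By (A.2),
$$(b^\top\mu^{(j_0)})^2\lesssim(L+\mathcal E)\,b^\top S_nb .$$
For $2^j\le k<2^{j+1}$, (A.1) gives $(b^\top w_j)^2\lesssim2^{-j}\big(\sum_{\mathcal D_j}a_I^2\big)b^\top\Gamma_kb$. Average this over the odd $k$ in that range with weights $s_k$, whose sum is at least $c2^{-j/2}/n$. By (4),
$$(b^\top w_j)^2\lesssim\Big(\sum_{I\in\mathcal D_j}q_Ia_I^2\Big)\sum_{2^j\le k<2^{j+1},\ k\text{ odd}}s_k\,b^\top\Gamma_kb .$$
Cauchy–Schwarz over $j$ and (A.5) give $(b^\top\mu)^2\lesssim(L+\mathcal E)\,b^\top S_nb$. ∎

### A.5. Proofs of Lemma 2 and Theorem 1

Condition on the training vectors $\xi_1,\ldots,\xi_n$, which almost surely have no ties. For $y\in\mathbb R^p$, with $t$ running over grid points, define
$$d_t(y)=\min_l|y_t-\xi_{l,t}|,$$
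$$d_I(y)=\min_l\max\Big\{0,\ \min_{t\in I}(y_t-\xi_{l,t}),\ \min_{t\in I}(\xi_{l,t}-y_t)\Big\}.$$
If some $y-\xi_l$ changes sign on $I$, then $d_I=0$. Otherwise $d_I=\min_{t\in I}d_t$. Let $g(u)=\min\{1,(u-1)_+\}$, and put
$$g_I(y)=g\Big(\frac{d_I(y)}{4U|I|^{1/2}}\Big),\qquad\Psi(y)=y-\sum_{I\in\mathcal G}g_I(y)\,a_I\psi_I .$$

*Step 1: $\Psi$ preserves ranks.* At each level, at most one tent is nonzero at $t$. It contributes only if $4U|I|^{1/2}<d_I\le d_t$. Hence, when $d_t>0$,
$$|\Psi_t(y)-y_t|\le\frac{d_t}{4(1-2^{-1/2})}<d_t .$$

*Step 2: the Jacobian is triangular.* The map $\Psi$ is continuous and piecewise affine. Outside a finite union of hyperplanes, the numbers $|y_t-\xi_{l,t}|$ are positive, distinct, and different from all $4U|I|^{1/2}$ and $8U|I|^{1/2}$. Near such a point, each $d_I$ either vanishes identically or equals $d_{t(I)}$, where $t(I)$ minimizes $d_t$ on $I$.

For $s\ne t$, therefore, $\partial\Psi_t/\partial y_s\ne0$ implies $d_s<d_t$. The Jacobian is thus triangular once the coordinates are ordered by $d_t$. Write its diagonal entries as $1+\eta_t$.

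An interval $I$ contributes to $\eta_t$ only if $t(I)=t$, $\psi_I(t)\ne0$ and $4U|I|^{1/2}<d_I=d_t<8U|I|^{1/2}$. For each $t$ there are at most two such intervals, and each contributes at most $|a_I|/(4U)$ in absolute value. Consequently
$$|\eta_t|\le\tfrac12,\qquad\sum_t\eta_t^2\lesssim\Sigma(y):=\sum_{I\in\mathcal G}a_I^2\,1\{d_I(y)<8U|I|^{1/2}\}.$$

*Step 3: the divergence.* Since $\Psi(y)-y$ is bounded, $\Psi$ has Brouwer degree one. All its affine pieces have positive determinant. Thus every point outside the image of the exceptional hyperplanes, a null set, has exactly one preimage.

Let $W\sim N(0,\Gamma)$ and write $\Psi(W+\nu)=W+V$, where
$$V=\mu^{(0)}+\sum_{I\in\mathcal G}\{1-g_I(W+\nu)\}a_I\psi_I .$$
By change of variables, the divergence of the law of $W+V$ from $N(0,\Gamma)$ equals
$$E\Big\{\tfrac12V^\top\Gamma^{-1}V+W^\top\Gamma^{-1}V-\sum_t\log(1+\eta_t)\Big\}.$$
As $V$ is a bounded Lipschitz function of $W$, Gaussian integration by parts gives $E(W^\top\Gamma^{-1}V)=E\sum_t\eta_t$. Also $\eta-\log(1+\eta)\le\eta^2$ for $|\eta|\le1/2$. The derivatives of the tents are orthogonal with $\int\psi_I'^2=4$, so (A.2) gives $V^\top\Gamma^{-1}V\lesssim L+\Sigma(W+\nu)$.

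Now average over the training data. By Step 1 and the data processing inequality,
$$\mathrm{KL}(P_\nu\|P_0)\lesssim L+\sum_{I\in\mathcal G}a_I^2\,P\{d_I(W+\nu)<8U|I|^{1/2}\}.$$

*Step 4: the chance of a nearby curve.* Let $D=W+\nu-\xi_l$ and $s=\min I$. The residuals $\epsilon_t=D_t-e^{s-t}D_s$, $t\in I$, are independent of $D_s$. By (A.6), Assumption 2 and Doob's inequality, $E\max_{t\in I}|\epsilon_t|\lesssim|I|^{1/2}$.

The $l$th term in the definition of $d_I$ can be below $8U|I|^{1/2}$ only if
$$|D_s|\le e\big(8U|I|^{1/2}+\max_{t\in I}|\epsilon_t|\big).$$
Since $D_s$ has a bounded density, this has probability at most $C|I|^{1/2}$. A union bound and (4) give $P\{d_I<8U|I|^{1/2}\}\lesssim\min(1,q_I)$; when $j_0=J$ this is trivial, as every $q_I\ge1$. Lemma 2 follows.

For Theorem 1, take $\mathcal G=\mathcal D\setminus\mathcal D_J$. Then (A.5) and Proposition 2 give $\mathrm{KL}(P_1\|P_0)\lesssim\Lambda_n^2$. Apply Proposition 1 with the inequalities $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$ and $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Section 2.4). ∎

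### A.6. Proof of Lemma 3

Let $v$ minimize (9), and let $\mathcal B$ consist of the maximal intervals in $\{I\in\mathcal F:v_I\ge1/2\}$. Let $\mathcal G$ consist of the intervals of $\mathcal D\setminus\mathcal D_J$ contained in no member of $\mathcal B$. Then $\mu-\nu$ vanishes outside the interiors of the members of $\mathcal B$.

*Step 1: the bound on $Q(\mathcal G)$.* Suppose $I$ is a window or a half of a member of $\mathcal G\cap\mathcal F$. Then $v_{I^-}<1/2$. If $v_I\le3/4$, we have $e_I\le16e_I(1-v_I)^2$. Otherwise $e_I\le U^2q_I\le16U^2q_I(v_I-v_{I^-})^2$. So (A.5) gives $Q(\mathcal G)\lesssim\mathcal C$.

If $j_0=J$, then $\nu=\mu$ and we are done. Assume from now on that $j_0<J$.

*Step 2: one training curve.* Couple the two versions of $Z$ as $W+\mu$ and $W+\nu$. For a training vector $\xi$, put $D=W+\mu-\xi$. Say that $\xi$ *interferes* at a grid point $t$ if $\mu_t\ne\nu_t$ and $|D_t|\le|\mu_t-\nu_t|$. Such a $t$ is interior to a unique $I_t\in\mathcal B$. If no training vector interferes, the two rank arrays coincide.

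For a union $A$ of members of $\mathcal D_0$, let $\mathcal C(A)$ be the part of the sum (9) with $I\subseteq A$. We claim that
$$P(\xi\text{ interferes somewhere in }A)\le C_0\,\mathcal C(A)/n. \tag{A.7}$$
By a union bound it suffices to treat $A\in\mathcal D_0$. Let $w_t$ be the probability that the first interference in $A$ occurs at $t$. Put $w=\sum_tw_t$ and $w[K]=\sum_{t:I_t\subseteq K}w_t$.

Let $s$ be the right endpoint of a member of $\mathcal B$ inside $A$, and suppose the first interference occurs at $t<s$. Since $\mu_s=\nu_s$, (A.6) gives $|D_t|\lesssim(s-t)^{1/2}$. Given the path of $D$ up to $t$, the variable $D_s$ is normal with mean $O\{(s-t)^{1/2}\}$ and variance of order $s-t$. Its conditional density at zero is thus at least $c(s-t)^{-1/2}$. Its unconditional density is bounded, so
$$\sum_{t<s}w_t(s-t)^{-1/2}\lesssim1 .$$

For $t\le t'$, any dyadic $K\supseteq I_t\cup I_{t'}$ has length at least $\max I_{t'}-t$. Summing the geometric series over such $K$ gives
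$$\sum_{K\in\mathcal F}\frac{w[K]^2}{|K|^{1/2}}\lesssim\sum_{t'}w_{t'}\sum_{t\le t'}\frac{w_t}{(\max I_{t'}-t)^{1/2}}\lesssim w .$$
Now use $v_{I_t}\ge1/2$, Cauchy–Schwarz and (4):
$$\frac w2\le\sum_tw_tv_{I_t}=\sum_{K\in\mathcal F}w[K](v_K-v_{K^-})\lesssim\Big\{\frac wn\,\mathcal C(A)\Big\}^{1/2}.$$
This proves (A.7).

*Step 3: two training curves.* Let $\Pi$ be the probability that neither $X_1=W_1$ nor $Y_1=W_2+\mu$ interferes anywhere. By (A.7), $\Pi\ge1-2C_0\mathcal C/n$. We also need a bound when $\mathcal C/n$ is large.

View $(W,W_1,W_2)$ as a stationary three-dimensional Ornstein–Uhlenbeck process. There is a constant $C_1\ge1$ such that no interference occurs while $W-W_1$ and $W-W_2$ both exceed $C_1$. Let $b$ be the stationary probability of the box $[2C_1+1,2C_1+2]\times[0,1]^2$.

Scan $\mathcal D_0$ from left to right, collecting consecutive intervals into a block $A$ as long as $2C_0\mathcal C(A)/n\le b^2/2$. Mark the first interval that would violate this, and start a new block after it. This produces $N\lesssim\mathcal C/n$ marked intervals separating $N+1$ blocks, some possibly of length zero.

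By Mehler's formula, the stationary process is in the box at both ends of a block with probability at least $b^2$. By (A.7), it does so without interference in the block with probability at least $b^2/2$.

On a marked interval, condition on any two endpoint values in the box. The conditional means of $W-W_1$ and $W-W_2$ are at least $2C_1/\cosh(1/2)>3C_1/2$ throughout. The law of the centred bridges does not depend on the endpoints. Hence the conditional probability of no interference is at least a positive constant. Moreover, the unit-time transition density between points of the box is at least a constant times the stationary density.

The Markov property now gives $\Pi\ge(b^2/2)^{N+1}c^N$. Use this bound when $2C_0\mathcal C/n>1/2$, and the earlier one otherwise. In both cases $\Pi\ge e^{-C\mathcal C/n}$.

*Step 4: all training curves.* Given $W$, different training vectors interfere independently. Let $\Pi(W)$ be the conditional version of $\Pi$. By Jensen's inequality, the probability that none interferes is at least $E\{\Pi(W)^n\}\ge\Pi^n\ge e^{-C\mathcal C}$. The coupling then gives the bound on $\mathrm{TV}(P_1,P_\nu)$. ∎

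### A.7. Proofs of Theorem 2 and Corollary 1

If $\Theta_n=0$, then $\mu=0$ and there is nothing to prove.

*Lower bounds on the risk.* Take $\nu$ from Lemma 3. Lemma 2 gives $\mathrm{KL}(P_\nu\|P_0)\le C\Theta_n^2$. By the triangle and Pinsker inequalities, $\mathrm{TV}(P_0,P_1)\lesssim\min(1,\Theta_n^2+\Theta_n)\lesssim\Theta_n$. Proposition 1 gives $1/2-R_n^*\le C\Theta_n$.

Next let $\epsilon=e^{-C\mathcal C}$ be as in Lemma 3, and let $B$ be the set of rank arrays that a rule assigns to class Y. Either $P_1(B^c)>\epsilon/2$ or $P_\nu(B)\ge\epsilon/2$. In the second case, the inequality
$$\mathrm{KL}(P_\nu\|P_0)\ge P_\nu(B)\log\{1/P_0(B)\}-\log2$$
gives $P_0(B)\ge\exp\{-2(C\Theta_n^2+\log2)/\epsilon\}$. In both cases the risk is at least $\exp(-Ce^{C\Theta_n^2})$, after enlarging $C$.

*Upper bounds on the risk, case (i).* For class Y, the vectors $\hat F(Z)$ and $\hat G(Z)$ are as in Lemma 1 with $\sigma=1$ and $\sigma=0$. For class X, they have $\sigma=0$ and $\sigma=-1$. Hence $A=A_{\pi^*}(r)$ equals $M+N$ in class Y and $-M+N$ in class X, with $M$ as in Lemma 1 and $EN=0$.

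An interval $K\in\mathcal D_{j_0-i}$ contains $2^i$ windows, so $\pi^*[K]\le\min(1,2^i/\mathcal C)$. By Lemma 1 and (8),
$$EN^2\lesssim\frac1{\mathcal C}+\sum_{i\ge1}2^{-i/2}\min(1,2^i/\mathcal C)\lesssim\mathcal C^{-1}+\mathcal C^{-1/2}.$$
For $x\ge0$, Markov's inequality applied to $\sum_I\pi_I^*1\{|W_{\max I}|>x\}$ gives
$$P\{M\le\phi(x+U)/2\}\le4e^{-x^2/2}.$$
If $\mathcal C\ge1$, Chebyshev's inequality then bounds the risk by $C(e^{-x^2/2}+\mathcal C^{-1/2}e^{3x^2/2})$. Choosing $e^{-x^2/2}=\mathcal C^{-1/8}$ gives $C\mathcal C^{-1/8}\lesssim\Theta_n^{-1/4}$. If $\mathcal C<1$, that bound is trivial.

Write $E_0,E_1$ for expectation under $P_0,P_1$. By Cauchy–Schwarz,
$$(E_1A-E_0A)^2\le2\,\mathrm{TV}(P_0,P_1)\,(E_0A^2+E_1A^2). \tag{A.8}$$
The left side is at least $c$, and the second moments are at most $C(1+1/\mathcal C)$. Thus $\mathrm{TV}(P_0,P_1)\gtrsim\min(1,\Theta_n^2)$.

*Case (ii).* Here $L\ge\Theta_n^2/2$. The statistic $A=L^{-1}\sum_k\mu_kr_k$ has means $\pm L^{-1}\sum_k\mu_k\{\Phi(\mu_k/\sqrt2)-1/2\}$, which are of order one. By Mehler's formula, the indicators comparing $Z$ with one training vector at $s$ and $t$ have covariance at most $e^{-|s-t|}$ in absolute value. So $\mathrm{var}\,A\lesssim1/L$ in both classes. The risk is therefore at most $\min(1,C/L)\lesssim\Theta_n^{-1/4}$, and (A.8) gives $\mathrm{TV}(P_0,P_1)\gtrsim\min(1,L)$. With Proposition 1, this proves Theorem 2.

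For Corollary 1, the bound $f(x)\le\min(x,1)$ gives $\mathcal C\le\min(\mathcal E,T2^{j_0})$. If $\mathcal E>0$, taking $\pi_I=e_I/\mathcal E$ in (8) gives the reverse inequality up to a constant:
$$\frac1{\mathcal C}\le\frac1{\mathcal E}+\frac{U^2}T\sum_{j\ge j_0}2^{-j}2^{(j-j_0)/2}\lesssim\frac1{\mathcal E}+\frac1{T2^{j_0}}.$$
If $j_0<J$, then $2^{j_0}\asymp n^2$. If $j_0=J$, then $\mathcal E\lesssim T2^{j_0}\le n^2T$. Since $L\lesssim T$, in both cases $\Theta_n^2\asymp\min(L+\mathcal E,n^2T)$. Proposition 2 and Theorem 2 complete the proof. ∎
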